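\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator{\var}{Var}

\title{Short Proofs for Algorithms with Calibrated Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated predictor tells an online algorithm how far each of its predictions can be trusted. Shen, Vitercik, and Wikum (2025) turned this idea into performance guarantees for \emph{ski rental} and \emph{online job scheduling}. We give short, self-contained proofs of their main theorem for each problem, in both cases by charging the algorithm's mistakes directly to the conditional variance of the label. For ski rental, the proof needs no auxiliary lemma, and it improves their bound of $1+2\alpha+\min\{\E[f(X)]+\alpha,\,2\sqrt{\eta+3\alpha}\}$ on the expected competitive ratio to $1+\min\{\E[f(X)]+\alpha,\,2\sqrt{\eta+2\alpha}\}$. Here $\eta$ and $\alpha$ are the mean-squared error and max calibration error of the predictor $f$. For scheduling, one pointwise inequality about two jobs replaces the analysis of order statistics.
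\end{abstract}

\section{Introduction}

An online algorithm that takes advice from a machine learning model has to decide how much to rely on it. The early literature on \emph{algorithms with predictions} leaves this decision to a single parameter set by the user \citep{LV18,PSK18}. \citet{SVW25} read it off the prediction itself. If a model is \emph{calibrated}, an event to which it assigns probability $v$ occurs with frequency $v$, and the algorithm can hedge accordingly.

In this paper, we show that their guarantees have short proofs with a common source. Suppose that, given the prediction, a binary label equals $1$ with probability $r$. The uncertainty that remains is the variance $r(1-r)$. We compare each kind of mistake with this variance first, and average only afterwards. The algorithms and the hypotheses are unchanged.

\subsection{Our contributions}

\citet{SVW25} prove one main theorem for each of two problems. Our principal subject is the first, their Theorem~3.1. We also prove the second, their Theorem~4.3.

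\paragraph{Ski rental.}
The original proof replaces the true probabilities by bounds computed from the prediction. It then needs a separate lemma to get back to the mean-squared error, which depends on the true probabilities. We avoid this round trip. Buying too late and buying needlessly each contribute at most $\sqrt{r(1-r)+2\alpha}$ to the ratio of an early purchase, and a variance never exceeds a mean-squared error. The result, Theorem~\ref{thm:ski}, is stronger than the original, and the constants in its variance bound are optimal for the algorithm.

\paragraph{Scheduling.}
The original proof uses two lemmas on order statistics, conditions on the number of jobs above a threshold, and removes the conditioning with binomial moments. We use none of these steps. Two sorted jobs are inverted with probability at most the conditional variance of either label, and Theorem~\ref{thm:sched} follows by linearity of expectation. We also correct a transposition in the printed statement.

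\subsection{Related work}

\paragraph{Algorithms with predictions.}
The closest work is that of \citet{SVW25}, whose proofs are the only earlier ones we know for these theorems. We keep their plan of conditioning on the prediction and then averaging. The break-even rule for ski rental goes back to \citet{KMRS88}. The ratios $1+t$ and $1+1/t$ for an earlier purchase appear in \citet{PSK18}, and \citet{AGP20} study the expected ratio under learned predictors. \citet{Kod19} designs randomized strategies from an estimate of the probability that the season is short. Other forms of advice include intervals \citep{Sun24,YK26} and full distributions \citep{CD26,KF26}. The scheduling model and its threshold rule are due to \citet{CHS22}.

\paragraph{Calibration and ranking.}
The split of the mean-squared error into a conditional variance and a calibration term is classical \citep{Mur73,DF83}. The probability of misordering two independent examples is the risk in bipartite ranking. \citet[Example~1]{CLV08} express its optimal value through Gini's mean difference, the quantity that \citet{SVW25} compare with a variance. We start from the same two-example formula, but have no need for the mean difference.

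\section{Preliminaries}

\paragraph{Predictions.}
Features $X$ and a label $Y\in\{0,1\}$ are drawn from an arbitrary joint distribution. A predictor $f$ outputs $V=f(X)\in[0,1]$, and its mean-squared error is $\eta=\E[(Y-V)^2]$. We write
\[
r(v)=\Pr[Y=1\mid V=v],\qquad \sigma^2=\E\bigl[r(V)(1-r(V))\bigr]=\E[\var(Y\mid V)].
\]
Since the conditional mean minimizes squared error, $\sigma^2\le\eta$. Statements conditioned on $V=v$ are meant for almost every $v$, and the range of $f$ need not be finite.

\paragraph{Calibration.}
The following notions describe how $r(v)$ is related to $v$.

\begin{definition}
The predictor $f$ has \emph{max calibration error at most $\alpha$} if $|r(v)-v|\le\alpha$ for every prediction $v$. It is \emph{calibrated} if $r(v)=v$, and \emph{monotonically calibrated} if $r$ is non-decreasing.
\end{definition}

\section{Ski Rental}

In this section, we prove the ski rental theorem and then compare the argument with the original one.

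\subsection{Setup}

\paragraph{Problem.}
A season lasts for an unknown time $Z\ge0$. Skis cost $1$ per unit of time to rent and $b>0$ to buy. A skier who plans to buy at time $k$ pays $Z$ if $Z\le k$, and $k+b$ otherwise. The competitive ratio $\CR$ is this cost divided by the offline optimum $\min\{Z,b\}$, with $0/0=1$.

\paragraph{Predictions.}
The pair $(X,Z)$ has an arbitrary distribution, and the label is $Y=\mathbf{1}_{\{Z>b\}}$.

\paragraph{Learning-augmented ski rental.}
Given a prediction $v$ and the error bound $\alpha$, Algorithm~1 of \citet{SVW25}, denoted $\cA_{k_*}$, buys at time
\[
k_*(v)=\begin{cases}
b&\text{if } v\le\frac{4+3\alpha}{5},\\[3pt]
b\sqrt{\frac{1-v+\alpha}{v+\alpha}}&\text{otherwise.}
\end{cases}
\]

\subsection{Ski rental with calibrated predictions}

\begin{theorem}\label{thm:ski}
If $f$ has max calibration error at most $\alpha$, then
\[
\E[\CR(\cA_{k_*})]\le 1+\min\Bigl\{\E[f(X)]+\alpha,\ 2\sqrt{\sigma^2+2\alpha}\Bigr\}.
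\]
\end{theorem}

Because $\sigma^2\le\eta$, the right-hand side is at most $1+2\alpha+\min\{\E[f(X)]+\alpha,\,2\sqrt{\eta+3\alpha}\}$, which is the bound in Theorem~3.1 of \citet{SVW25}.

\begin{proof}
\textbf{Prediction-level analysis.}
Condition on $V=v$, and let $d=d(v)$ be the conditional expectation of $\CR(\cA_{k_*})-1$. Put $r=r(v)$, $s=1-r$, $p=v+\alpha$, and $q=1-v+\alpha$. The calibration hypothesis says that $r\le p\le r+2\alpha$ and $s\le q\le s+2\alpha$. Hence
\[
w:=\max\{rq,\,sp\}\le rs+2\alpha .
\]
We claim that
\begin{equation}\label{eq:local}
d\le p\qquad\text{and}\qquad d\le2\sqrt w .
\end{equation}
The algorithm's test $v\le(4+3\alpha)/5$ reads $p\le4q$.

If $p\le4q$, it buys at time $b$, so the ratio is $1+Y$. Then $d=r\le p$ and $d^2\le rp\le4rq\le4w$.

If $p>4q$, it buys at time $tb$, where $t=\sqrt{q/p}<1/2$. We may assume $q>0$, since otherwise $s=t=0$ and $d=0$. The ratio is $1+t$ when $Y=1$, and it is never more than $(tb+b)/(tb)=1+1/t$. Thus $d\le rt+s/t$, and $r\le p$ and $s\le q$ give both
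\[
rt+\frac st\le pt+\frac qt=2pt\le p
\qquad\text{and}\qquad
rt+\frac st\le\sqrt{rq}+\sqrt{sp}\le2\sqrt w .
\]

\textbf{Global analysis.}
Average \eqref{eq:local} over $V$. The mean of $p$ is $\E[f(X)]+\alpha$, and the mean of $w$ is at most $\sigma^2+2\alpha$. Therefore $\E[d]\le\E[f(X)]+\alpha$ and $\E[d]\le2\sqrt{\E[w]}\le2\sqrt{\sigma^2+2\alpha}$.
\end{proof}

\subsection{Comparison to previous work}

\paragraph{The original argument.}
\citet{SVW25} begin by replacing $r$ and $s$ with $p$ and $q$ throughout (their Lemma~3.2). This gives the conditional ratio $1+2\alpha+\min\{p,2\sqrt{pq}\}$ (their Theorem~3.3). As they observe, $pq$ is an upper bound on the conditional variance. That is the wrong direction for a comparison with $\eta$, and so a second stage follows. They apply Jensen's inequality, bound $pq$ by $v(1-v)+2\alpha$, and prove $\E[V(1-V)]\le\eta+\alpha$ by expanding $\eta$ in signed local calibration errors (their Lemma~3.5).

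The estimates $rt\le\sqrt{rq}$ and $s/t\le\sqrt{sp}$ leave one true probability in each product. Each product is then within $2\alpha$ of the variance by the definition of calibration error. The quantity $V(1-V)$ never appears, and the lemma about it is not needed. The per-instance cost bounds and the concavity of the square root are common to both proofs. Their appendix also derives $k_*$ from KKT conditions. That explains the choice of rule, but neither proof depends on it.

Since $w\le pq$, inequality \eqref{eq:local} also yields their Theorem~3.3, without its additive term $2\alpha$.

\paragraph{Tightness.}
Neither constant in $2\sqrt{\sigma^2+2\alpha}$ can be lowered for this algorithm. For the leading constant, take $\alpha=0$ and $f\equiv v\in(4/5,1)$. As in the lower bound of \citet{SVW25}, let $Z=2b$ with probability $v$, and $Z=k_*(v)+\varepsilon$ otherwise. As $\varepsilon\downarrow0$, the expected ratio tends to $1+2\sqrt{v(1-v)}=1+2\sigma$. For the coefficient of $\alpha$, take $f\equiv7/8$ and $Z\equiv2b$, so that $\alpha=1/8$ and $\sigma^2=0$. The algorithm buys at time $b$, and its ratio is $2=1+2\sqrt{2\alpha}$.

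\section{Online Job Scheduling}

In this section, the same variance bounds the probability that two jobs are opened in the wrong order.

\subsection{Setup}

\paragraph{Problem.}
One machine processes $n$ unit jobs. Job $i$ has a hidden priority $Y_i\in\{0,1\}$, which is revealed after part of the job has been run. The objective is total completion time, with a larger weight on jobs of priority~$1$.

\paragraph{Predictions.}
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and job $i$ receives the prediction $V_i=f(X_i)$. Let $\rho=\Pr[Y=1]\in(0,1)$. For a threshold $\beta$, set $\epsilon_0=\Pr[V>\beta\mid Y=0]$ and $\epsilon_1=\Pr[V\le\beta\mid Y=1]$. The two sides of the threshold are $S_1=(\beta,\infty)$ and $S_2=(-\infty,\beta]$. A job then falls into one of four cells, with the following probabilities.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $Y=0$ & $Y=1$\\
\midrule
$V\in S_1$ & $(1-\rho)\epsilon_0$ & $\rho(1-\epsilon_1)$\\
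$V\in S_2$ & $(1-\rho)(1-\epsilon_0)$ & $\rho\epsilon_1$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Learning-augmented scheduling.}
The $\beta$-threshold rule of \citet{CHS22} opens jobs in decreasing order of prediction, breaking ties at random, and runs the jobs with $V_i>\beta$ preemptively. A pair of jobs is an \emph{inversion} if the one opened first has priority $0$ and the other has priority $1$. \citet{SVW25} write the rule's regret as a fixed positive combination of three counts, and their theorem concerns the expectations of these counts:
\begin{itemize}
\item $L$, the number of inversions with both predictions above $\beta$;
\item $M$, the number of pairs with both priorities $0$ and both predictions above $\beta$;
\item $N$, the number of inversions not counted by $L$.
\end{itemize}
The value of $\beta$ plays no role in the proof.

\subsection{Scheduling with calibrated predictions}

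We treat monotonically calibrated predictors, as \citet{SVW25} do in their appendix. Write $R=r(V)$, so that $R=f(X)$ when $f$ is calibrated. For $j=1,2$, let
\[
\kappa_j=\Pr[V\in S_j]^2\,\var(R\mid V\in S_j),
\]
with $\kappa_j=0$ if $\Pr[V\in S_j]=0$.

\begin{theorem}\label{thm:sched}
If $f$ is monotonically calibrated, then
\begin{enumerate}
\item $\E[L]\le\binom n2\bigl(\rho(1-\rho)\epsilon_0(1-\epsilon_1)-\kappa_1\bigr)$,
\item $\E[M]=\binom n2(1-\rho)^2\epsilon_0^2$,
\item $\E[N]\le\binom n2\bigl(\rho(1-\rho)(1+\epsilon_0)\epsilon_1-\kappa_2\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each expectation is $\binom n2$ times the probability that the pair $\{1,2\}$ is counted. Part~2 is therefore immediate from the table.

Let $R_i=r(V_i)$. By monotonicity, the job opened first has the larger $R_i$. Given the predictions and the order, the pair is thus an inversion with probability
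\begin{equation}\label{eq:pair}
\bigl(1-\max\{R_1,R_2\}\bigr)\min\{R_1,R_2\}\le(1-R_1)R_1 .
\end{equation}
Integrate this over the event $V_1,V_2\in S_j$. With $\pi=\Pr[V\in S_j]$ and $\mu=\E[R\mid V\in S_j]$, we get
\begin{align*}
\Pr[\text{inversion and }V_1,V_2\in S_j]
&\le\pi^2\,\E[(1-R)R\mid V\in S_j]=\pi^2(1-\mu)\mu-\kappa_j\\
&=\Pr[Y=0,V\in S_j]\,\Pr[Y=1,V\in S_j]-\kappa_j .
\end{align*}
(If $\pi=0$, both ends are zero.) For $j=1$, this is part~1. For $j=2$, the bound is $\rho(1-\rho)(1-\epsilon_0)\epsilon_1-\kappa_2$. The remaining inversions counted by $N$ have a priority-$0$ job in $S_1$ and a priority-$1$ job in $S_2$, an event of probability $2\rho(1-\rho)\epsilon_0\epsilon_1$. Adding the two gives part~3.
\end{proof}

If $R$ is constant on each side of the threshold, then \eqref{eq:pair} is an equality for jobs on the same side, and all three parts hold with equality. This covers the binary predictors of \citet{CHS22}.

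\begin{remark}
Theorem~\ref{thm:sched} is exactly what \citet{SVW25} derive in their Appendix~B. In the printed statement of their Theorem~4.3, the factors $\epsilon_0(1-\epsilon_1)$ and $(1+\epsilon_0)\epsilon_1$ are interchanged, and that version is false. To see this, take $0<\beta<1/2$ and a calibrated prediction that is uniform on $\{0,1/2\}$. Then $\epsilon_1=\kappa_1=0$, so the printed bound on $\E[L]$ is $0$, whereas $\E[L]=\binom n2/16$.
\end{remark}

\section{Conclusion}

Both main guarantees of \citet{SVW25} follow from comparing an algorithm's mistakes with the conditional variance of the label. For ski rental, this removes the second stage of the analysis and improves the bound. For scheduling, it reduces the analysis to inequality \eqref{eq:pair}. Our ski rental proof still uses a uniform bound on the calibration error, through $r\le p$ and $s\le q$. It does not address their question about guarantees under expected calibration error.

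\begin{thebibliography}{99}

\bibitem[Anand et~al.(2020)]{AGP20}
K.~Anand, R.~Ge, and D.~Panigrahi.
Customizing ML predictions for online algorithms. In \emph{ICML}, 2020.

\bibitem[Cho et~al.(2022)]{CHS22}
W.-H. Cho, S.~Henderson, and D.~Shmoys.
Scheduling with predictions. arXiv:2212.10433, 2022.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV08}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 36(2), 2008. arXiv:math/0603123.

\bibitem[Cui and Dinitz(2026)]{CD26}
Q.~Cui and M.~Dinitz.
Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.

\bibitem[DeGroot and Fienberg(1983)]{DF83}
M.~H. DeGroot and S.~E. Fienberg.
The comparison and evaluation of forecasters. \emph{The Statistician}, 32, 1983.

\bibitem[Karlin et~al.(1988)]{KMRS88}
A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator.
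Competitive snoopy caching. \emph{Algorithmica}, 3, 1988.

\bibitem[Kim and Fan(2026)]{KF26}
J.~Kim and C.~Fan.
Robust and consistent ski rental with distributional advice. arXiv:2603.29233, 2026.

\bibitem[Kodialam(2019)]{Kod19}
R.~Kodialam.
Optimal algorithms for ski rental with soft machine-learned predictions. arXiv:1903.00092, 2019.

\bibitem[Lykouris and Vassilvitskii(2018)]{LV18}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice. In \emph{ICML}, 2018.

\bibitem[Murphy(1973)]{Mur73}
A.~H. Murphy.
A new vector partition of the probability score. \emph{Journal of Applied Meteorology}, 12(4), 1973.

\bibitem[Purohit et~al.(2018)]{PSK18}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

\bibitem[Shen et~al.(2025)]{SVW25}
J.~H. Shen, E.~Vitercik, and A.~Wikum.
Algorithms with calibrated machine learning predictions. In \emph{ICML}, PMLR 267:54476--54498, 2025. arXiv:2502.02861.

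\bibitem[Sun et~al.(2024)]{Sun24}
B.~Sun, J.~Huang, N.~Christianson, M.~Hajiesmaili, A.~Wierman, and R.~Boutaba.
Online algorithms with uncertainty-quantified predictions. In \emph{ICML}, 2024.

\bibitem[Yoshinaga and Kawase(2026)]{YK26}
T.~Yoshinaga and Y.~Kawase.
Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813, 2026.

\end{thebibliography}

\end{document}
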